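\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eee}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\epsilon}

\title{On the optimal cost of pole-swapping algorithms\\ for well-conditioned pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least number of core transformations (rotations in adjacent planes) that take an $n\times n$
Hessenberg-triangular pencil $A-\lambda B$ to Schur form with backward error $\eps$ is studied.
The norms of $A$, $B$, $B^{-1}$, the condition of the eigenvector basis, the reciprocal eigenvalue
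gaps, and the reciprocal components of $e_1$ in that basis are assumed to be bounded by some
$\kappa\ge n$, and $\eps$ is assumed to be below a fixed negative power of $\kappa$.
A randomized form of aggressive early deflation, which chases no shifts through the pencil, is shown
to come within a factor $O(\log n)$ of the minimum on every such pencil, with high probability.
Thus no choice of shifts and poles can gain more than this factor. The minimum is always at least of
order $n^{3/2}$. For complex Gaussian pencils and $e^{-n}\le\eps\le n^{-C}$ it has, with high
probability, the exact order $n^{3/2}\sqrt{\log(1/\eps)}$, and the algorithm attains this order.
The analysis is in exact arithmetic, with a backward stable auxiliary eigensolver for the deflation
windows.
\end{abstract}

\noindent\textbf{Key words.} eigenvalue, QZ algorithm, pole swapping, aggressive early deflation,
lower bounds

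\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 15A18, 60B20

\section{Introduction}

The QZ algorithm \cite{MolSte73} solves a dense generalized eigenvalue problem in two phases. The
pencil is first reduced to Hessenberg-triangular form and is then made triangular by an iteration.
The customary estimate for the second phase is a few sweeps per eigenvalue, which amounts to order
$n^2$ core transformations and order $n^3$ flops.

The rational QZ algorithm \cite{CaMeVa19} enlarges the choice of iterations. Camps, Mach, Vandebril,
and Watkins \cite{CaMaVaWa20} assemble a whole family of pole-swapping algorithms from two kinds of
moves and determine the subspace iteration carried out by an arbitrary sequence of them. They suggest
that the freedom to choose poles may speed up convergence. They also describe an ``optimistic
scenario'' in which a few special shifts, sent in both directions, split the pencil in the middle.
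Their theory leaves open how much there is to gain. How many moves does a given pencil really need?

In this paper we answer this question, up to a logarithmic factor, for \emph{tame} pencils. These are
the Hessenberg-triangular pencils with well-conditioned, separated eigenvalues and a generic starting
vector, all measured by one parameter $\kappa\ge n$ (Definition~\ref{def:tame}). The tolerance $\eps$
must be below a fixed negative power of $\kappa$. We write $M(\eps)$ for the least number of core
transformations that suffices, even for a method that knows the eigenvalues and eigenvectors in
advance.

We present a randomized algorithm that does nothing but early deflation in a window moving down the
pencil. With high probability it uses $O(M(\eps)\log n)$ core transformations, whichever tame pencil
it is given (Theorem~\ref{thm:opt}). So no strategy for shifts and poles, in one direction or in both,
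can beat it by more than a factor $O(\log n)$.

We then estimate $M(\eps)$ itself. It is at least of order $n^{3/2}$ for every tame pencil, and of
order $n^2$ for some (Theorem~\ref{thm:lower}). For the Hessenberg-triangular form of a complex
Gaussian pencil and $e^{-n}\le\eps\le n^{-C}$, both $M(\eps)$ and the cost of our algorithm have the
exact order $n^{3/2}\sqrt{\log(1/\eps)}$ with high probability (Theorem~\ref{thm:gauss}). If the small
eigenvalue problems in the windows are solved at cubic cost, the iterative phase takes
$O(n^{5/2}\sqrt{\log(1/\eps)})$ flops. At accuracy $n^{-C}$ it is thus asymptotically negligible beside
the reduction. For these pencils the optimistic scenario is the typical one.

We work in exact complex arithmetic, except that the auxiliary routine for the windows only has to be
backward stable. The cost of the initial reduction is not counted, and reductions that install finite
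poles are not covered. The results are asymptotic, and no attempt is made to obtain good constants.

\section{Tame pairs and their cost}\label{sec:tame}

We use the terminology of \cite[\S2]{CaMaVaWa20}. A \emph{core transformation}, or \emph{core}, at
position $k$ is a unitary matrix that differs from the identity only in rows and columns $k$ and
$k+1$. Two upper Hessenberg matrices form a \emph{Hessenberg pair}. Deleting the first row and last
column of the pair leaves the triangular \emph{pole pencil}, whose eigenvalues are the \emph{poles}.
A move of \emph{type I} changes the first or last pole by means of one core. If the first columns of
the two matrices are proportional, the move at the top deflates an eigenvalue instead. A move of
\emph{type II} exchanges two adjacent poles by means of one core on each side.

Our input is a pair $(A,B)$ of order $n\ge2$ with $A$ Hessenberg and $B$ triangular and nonsingular.
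The matrix $D=B^{-1}A$ is Hessenberg, and its subdiagonal entries have moduli
\[
h_k=|a_{k+1,k}/b_{k+1,k+1}|,\qquad k=1,\ldots,n-1 .
\]
All norms are 2-norms. We put $\eee_k=\operatorname{span}\{e_1,\ldots,e_k\}$ and write $x_{>k}$ for the
last $n-k$ entries of a vector $x$. Thus $\norm{x_{>k}}$ is the distance from $x$ to $\eee_k$.

\begin{definition}\label{def:tame}
Let $\kappa\ge n$. The pair $(A,B)$ is \emph{$\kappa$-tame} if $D$ has eigenvalues
$\lambda_1,\ldots,\lambda_n$ and unit eigenvectors $X=[x_1,\ldots,x_n]$, with $e_1=\sum_i c_ix_i$, such
that
\[
\norm{A},\ \norm{B},\ \norm{B^{-1}},\ \norm{X^{-1}}\le\kappa,\qquad
|\lambda_i-\lambda_j|\ge\kappa^{-1}\quad(i\ne j),\qquad |c_i|\ge\kappa^{-1}.
\]
\end{definition}

The condition on the $c_i$ concerns the reduction and not the eigenvalue problem. The rows of $X^{-1}$
have norm at least $1$, so a uniformly random starting vector gives $|c_i|\le t$ with probability at
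most $nt^2$. The case $B=I$ is allowed.

From now on $(A,B)$ is $\kappa$-tame. The letters $c$ and $C$ denote positive absolute constants that may
change from line to line. We write $a\preceq b$ if $a\le\kappa^Cb$, and $a\asymp b$ if
$a\preceq b\preceq a$. We always assume that
\begin{equation}\label{eq:small}
0<\eps\le\kappa^{-C_0},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The exponents hidden in $\preceq$ do not depend
on $C_0$, or on the constant $C_1$ introduced in Section~\ref{sec:alg}.

Tameness implies that $e_1$ is a cyclic vector. Hence all $h_k$ are nonzero and, for polynomials $f$,
\begin{equation}\label{eq:poly}
\eee_k=\{f(D)e_1:\deg f<k\},\qquad f(D)e_1=\sum_jc_jf(\lambda_j)x_j,\qquad
\norm{f(D)e_1}\asymp\max_j|f(\lambda_j)|.
\end{equation}

Call $(\tilde A,\tilde B)$ a \emph{nearby pair} if $\norm{\tilde A-A},\norm{\tilde B-B}\le\eps$. Then
$\tilde D=\tilde B^{-1}\tilde A$ satisfies $\norm{\tilde D-D}\preceq\eps$. By standard perturbation
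theory for the diagonal matrix $X^{-1}DX$, the matrix $\tilde D$ has eigenpairs $(z_i,\tilde x_i)$ with
\begin{equation}\label{eq:near}
(X^{-1}\tilde x_i)_i=1,\qquad |z_i-\lambda_i|+\norm{\tilde x_i-x_i}\preceq\eps .
\end{equation}
We call $(z_i,\tilde x_i)$ the $i$th eigenpair of the nearby pair. The $z_i$ are at least $1/(2\kappa)$
apart, and the spectral projectors of $\tilde D$ have norm $\preceq1$. If $(z,x)$ is the $i$th eigenpair
of another nearby pair, then expanding $x$ in the basis $(\tilde x_j)$ gives
\begin{equation}\label{eq:resid}
|z_i-z|+\norm{\tilde x_i-x}\preceq\norm{(\tilde A-z\tilde B)x}.
\end{equation}

\subsection*{The cost of a pair}

\begin{definition}
$M(\eps)$ is the least number of cores whose product $Z$ has the following property. For some unitary
$Q$ and some nearby pair, $Q^*\tilde AZ$ and $Q^*\tilde BZ$ are upper triangular.
\end{definition}

Any algorithm that is built from cores and has backward error at most $\eps$ applies at least $M(\eps)$
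cores on the right. It does not matter how the algorithm finds them. In particular, a pole-swapping
algorithm makes at least $M(\eps)$ moves. Reflectors and window transformations are covered as well. A
reflector on $m$ adjacent indices is a product of fewer than $2m$ cores, and any unitary matrix on these
indices is a product of $m(m-1)/2$ cores.

\subsection*{Numbering the eigenvalues}

Given a numbering of the eigenvalues, let $p_k(z)=\prod_{j\le k}(z-\lambda_j)$. Let
$\ell_{k,1},\ldots,\ell_{k,k}$ be the Lagrange polynomials for the nodes $\lambda_1,\ldots,\lambda_k$, and
put $\pi_k=h_1\cdots h_k$, with $p_0=\pi_0=1$.

\begin{lemma}\label{lem:order}
The eigenvalues can be numbered so that
\begin{equation}\label{eq:leb}
|\ell_{k,i}(\lambda_j)|\le n^{3/2}\qquad(i\le k,\ \text{all } j)
\end{equation}
and
\begin{equation}\label{eq:flat}
|p_k(\lambda_j)|\asymp\pi_k\qquad(0\le k<j\le n).
\end{equation}
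\end{lemma}

The proof uses a theorem of Lyons \cite[Thm.~6.2]{Lyo03}. A $k$-dimensional subspace of $\mathbb C^n$
defines a random $k$-subset $S$ of $\{1,\ldots,n\}$. The probability of $S$ is proportional to the squared
modulus of the minor, in rows $S$, of a basis matrix. The theorem says that for nested subspaces the
larger random set stochastically dominates the smaller. Equivalently, the two sets can be coupled so
that one contains the other.

\begin{proof}
Apply this to the spans of the first $k$ columns of the Vandermonde matrix $(\lambda_j^{a})$. Composing
the couplings, we get a random chain $S_1\subset\cdots\subset S_n$ with $\Pr(S_k=S)$ proportional to
$|\Delta(S)|^2$, where $\Delta(S)$ is the Vandermonde determinant of the eigenvalues indexed by $S$.

For $i\in S$ and $j\notin S$, the Lagrange polynomial of node $i$ of $S$ has modulus
$|\Delta(S\cup\{j\}\setminus\{i\})/\Delta(S)|$ at $\lambda_j$. The sum of the squares of these values over
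$i$ and $j$ therefore has expectation $k(n-k)$, because each $k$-set arises from exactly $k(n-k)$ such
exchanges. Since $\sum_kk(n-k)\le n^3$, some chain satisfies (\ref{eq:leb}).

Now let $1\le k<n$ and $\mu=\max_{j>k}|p_k(\lambda_j)|$. From
$\ell_{k,i}(z)=p_k(z)/((z-\lambda_i)p_k'(\lambda_i))$ and (\ref{eq:leb}) we get
$\mu\preceq|p_k'(\lambda_i)|$ for $i\le k$. The expansion
\[
\frac1{p_k(\lambda_j)}=\sum_{i\le k}\frac1{p_k'(\lambda_i)(\lambda_j-\lambda_i)}
\]
then shows that $|p_k(\lambda_j)|\asymp\mu$ for all $j>k$.

Because $D$ is Hessenberg, $\pi_k$ is the minimum of $\norm{f(D)e_1}$ over monic $f$ of degree $k$. Taking
$f=p_k$ gives $\pi_k\preceq\mu$. For the minimizing $f$ we have
$1=\sum_{i\le k+1}f(\lambda_i)/p_{k+1}'(\lambda_i)$. Here $|f(\lambda_i)|\preceq\pi_k$ and
$\mu\preceq|p_{k+1}'(\lambda_i)|$, so $\mu\preceq\pi_k$.
\end{proof}

We fix this numbering for the rest of the paper. The algorithm does not need to know it.

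\section{An algorithm without sweeps}\label{sec:alg}

The algorithm has two thresholds,
\[
\tau=\kappa^{-4}\eps,\qquad \eta=\kappa^{-C_1}\tau,
\]
where $C_1$ is a large absolute constant that is fixed before $C_0$. It calls an \emph{auxiliary routine}
that returns an exact Schur form of a pair within $\eta^2$ of a given square pair.

Two counters $d\le k$ are maintained, both initially $0$. The first $d$ eigenvalues have been deflated,
and rows $k+2,\ldots,n$ have never been touched. Between stages the current pair is a Hessenberg pair.

\subsection*{One stage}

As long as $2k-d+1<n$, replace $k$ by $2k-d+1$ and put $m=k-d$. The \emph{window} $W(z)=W_A-zW_B$ is the
$(m+1)\times m$ subpencil in rows $d+1,\ldots,k+1$ and columns $d+1,\ldots,k$. Carry out the following
steps, applying all unitary transformations to the whole pair.

\begin{enumerate}
\item Draw a uniformly random unit vector $u\in\mathbb C^{m+1}$. Apply $m$ cores on the left so that the
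first row of the window becomes $s(z)=u^*W(z)$. The other $m$ rows form a square pencil $P(z)=P_A-zP_B$.

\item Use the auxiliary routine to make $P$ triangular. The pair is now Hessenberg again, and $P$ is the
pole pencil of the window.

\item For each finite simple pole $\theta$ of the window, compute right and left eigenvectors $y$ and
$w^*$ of $P$ with $w^*P_By=1$, and form the row vector
\begin{equation}\label{eq:residue}
r_\theta=(s(\theta)y)\,w^*=-\operatorname*{Res}_{z=\theta}\,s(z)P(z)^{-1}.
\end{equation}
\emph{Accept} $\theta$ if $\norm{r_\theta}\le\tau$. (If $P$ is a singular pencil, accept nothing.) Then
subtract $\sum r_\theta P_B$, summed over the accepted poles, from the first row of $W_A$.

\item Bring the accepted poles to the top of the window by moves of type II. Deflate them one after
another by moves of type I, and increase $d$ accordingly.
\end{enumerate}

When $2k-d+1\ge n$, finish by applying the auxiliary routine to the trailing pair of order $n-d$.

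Step 4 produces exact zeros. Indeed, eigenvectors of $P$ for different poles satisfy $w^*P_By'=0$. So
after step 3 we have $s(\theta)y=0$, and hence $W(\theta)y=0$, for each accepted $\theta$. After the swaps
the leading columns of the window therefore span nested deflating subspaces. Each move of type I then meets
a pair of proportional columns.

\subsection*{Backward error and work}

Each accepted pole perturbs the pair by at most $2\kappa\tau$, and each call of the auxiliary routine by at
most $\eta^2$. There are at most $n$ of each. The total backward error is therefore at most $\eps$,
whatever the random choices, and every intermediate pair is unitarily equivalent to a nearby pair.

A stage uses $O(m^2)$ cores. Apart from the auxiliary routine it takes $O(nm^2)$ flops, and an auxiliary
routine of cubic cost does not change this bound.

\begin{remark}
It would be simpler to swap first and then set the small entries of the first row to zero. The error made
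in this way could keep a slowly converging eigenvalue above the threshold in all later stages. The
correction in step 3 avoids this. Its effect on any other eigenvector is small \emph{relative} to the part
of that eigenvector that still lies outside the window.
\end{remark}

\section{Convergence theory}\label{sec:conv}

The space $\eee_k$ has room for $k$ eigenvectors. We measure how many are missing by the \emph{lag}
\[
\omega_k(\eta)=k-\#\{i:\norm{(x_i)_{>k}}\le\eta\},\qquad\text{and we put}\qquad
\Omega(\eta)=\sum_{k=1}^n\omega_k(\eta).
\]
These numbers refer to the original pair. The next theorem says that the algorithm deflates every
eigenvalue as soon as the original pair allows it, in spite of the perturbations made along the way.

\begin{theorem}\label{thm:conv}
Let $(A,B)$ be $\kappa$-tame and let $\eps$ satisfy (\ref{eq:small}). With probability at least
$1-\kappa^{-1}$, we have $k-d\le\omega_k(\eta)$ at the end of every stage. In that event the orders
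$m_1,m_2,\ldots$ of the pairs given to the auxiliary routine satisfy
\[
\max_jm_j\le2\max_k\omega_k(\eta)+1,\qquad \sum_jm_j^2=O(n+\Omega(\eta)),
\]
and the algorithm uses $O(n+\Omega(\eta))$ cores.
\end{theorem}

The proof needs two lemmas. For $|z-\lambda_i|\le\kappa^{-3}$ define
\[
\xi_i(z)=x_i+\sum_{j\ne i}\frac{c_j}{c_i}\,\frac{\lambda_i-z}{\lambda_j-z}\,x_j .
\]
This function has Lipschitz constant $\preceq1$. It satisfies $(D-z)\xi_i(z)\in\eee_1$, and therefore
$(A-zB)\xi_i(z)\in\eee_1$.

\begin{lemma}\label{lem:curve}
Suppose $\norm{(x_i)_{>k}}\le\eta$. Then $i\le k$, and $|\ell_{k,i}(\lambda_j)|\preceq\eta$ for $j\ne i$.
Moreover $\norm{\xi_i(z)_{>k}}\preceq\eta$ whenever $|z-\lambda_i|\le\kappa^{-3}$.
\end{lemma}

In particular, $\omega_k(\eta)\ge0$.

\begin{proof}
By (\ref{eq:poly}) there is an $f$ of degree less than $k$ with $|f(\lambda_j)-\delta_{ij}|\preceq\eta$ for
all $j$. If $i>k$, interpolation at the first $k$ nodes and (\ref{eq:leb}) would give
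$|f(\lambda_i)|\preceq\eta$, which is impossible. So $i\le k$. Put $\ell=\ell_{k,i}$. The same argument
applied to $f-\ell$ gives $|\ell(\lambda_j)|\preceq\eta$ for $j\neq i$.

The zeros of $\ell$ are at least $\kappa^{-1}$ from $\lambda_i$, so
$|\ell(z)|\ge(1-\kappa^{-2})^n\ge1/2$. The polynomial
\[
g(\zeta)=\frac{\lambda_i-z}{\zeta-z}\Bigl(1-\frac{\ell(\zeta)}{\ell(z)}\Bigr)+\frac{\ell(\zeta)}{\ell(z)}
\]
has degree less than $k$ and equals $1$ at $\lambda_i$. At every other $\lambda_j$ it differs from
$(\lambda_i-z)/(\lambda_j-z)$ by $\preceq\eta$. Hence the vector $g(D)e_1/c_i\in\eee_k$ differs from
$\xi_i(z)$ by $\preceq\eta$.
\end{proof}

\begin{lemma}\label{lem:accept}
There is an absolute constant $C_2$ with the following property, provided that $C_1\ge C_2$. Suppose that
at the start of a stage, after $k$ has been increased, the $i$th eigenpair $(z,x)$ of the current pair has
not been deflated and $\norm{x_{>k}}\le\kappa^{-C_2}\tau$. Then it is deflated in this stage, except with
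probability at most $n\kappa^{-4}$.
\end{lemma}

\begin{proof}
Put $\delta=\norm{x_{>k}}+\eta^2$. Let $(A',B')$ be the trailing pair of order $n-d$, and let
$D'=B'^{-1}A'$ and $x'=x_{>d}$. The spectral projectors of $D'$ are trailing blocks of those of the whole
pair, so their norms are $\preceq1$. The left eigenvector for $z$ vanishes in its first $d$ entries, so
$\norm{x'}\asymp1$. Let $\hat x$ be the part of $x$ in the window, scaled to norm $1$. Then
$\norm{W(z)\hat x}\preceq\delta$. Complete $\hat x$ to a unitary matrix $[X_\perp,\hat x]$ and put
\[
N=[\,W(z)X_\perp,\ W_B\hat x\,]\in\mathbb C^{(m+1)\times m}.
\]

We claim that $1\preceq\sigma_{\min}(N)$. A vector $v$ supported in the window and orthogonal to $\hat x$ is
orthogonal to $x'$, and so $\norm{v}\preceq\norm{(D'-z)v}$. The vectors $(D'-z)v$ and $x'$ lie in
complementary spectral subspaces. Therefore
\[
\norm{v}+|\alpha|\preceq\norm{(A'-zB')v+\alpha B'x'}\qquad\text{for all }\alpha\in\mathbb C .
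\]
Replacing $x'$ by its window part changes the right side by $\preceq|\alpha|\delta$. The columns of the
window vanish below it, so the claim follows if $C_2$ is large enough.

Let $\nu$ be a unit vector orthogonal to the range of $N$. It is determined before $u$ is drawn. Hence
$|u^*\nu|>\kappa^{-2}$, except with probability at most $m\kappa^{-4}$. On $\nu^\perp$ the orthogonal
projection onto $u^\perp$ has smallest singular value $|u^*\nu|$. So after step 1 the last $m$ rows of $N$
form a matrix whose inverse has norm $\preceq1$.

Consider $W_0(\zeta)=W(\zeta)-W(z)\hat x\hat x^*$, with first row $s_0$ and remaining rows $P_0$ after
step 1. We have
\[
W_0(\zeta)\,[X_\perp,\hat x]=\bigl(N-(\zeta-z)[W_BX_\perp,\,0]\bigr)
\begin{bmatrix}I&\\&z-\zeta\end{bmatrix}.
\]
There is a radius $\rho\le\kappa^{-3}$ with $\rho\asymp1$ such that, for $|\zeta-z|\le\rho$, the last $m$
rows of the first factor on the right have an inverse of norm $\preceq1$. In this disc, then, $\det P_0$ has
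exactly one zero and $s_0P_0^{-1}$ is analytic. On the boundary circle $\norm{P_0(\zeta)^{-1}}\preceq1$.

Up to the unitary factors of step 2, the pencils $s$ and $P$ used in step 3 differ from $s_0$ and $P_0$ by
$\preceq\delta$ on that circle. By Rouch\'e's theorem $P$ has exactly one eigenvalue $\theta$ in the disc,
and it is simple. By (\ref{eq:residue}),
\[
\norm{r_\theta}=\Bigl\|\frac1{2\pi i}\oint\bigl(sP^{-1}-s_0P_0^{-1}\bigr)\,d\zeta\Bigr\|\preceq\delta .
\]
For large enough $C_2$ this is at most $\tau$, so $\theta$ is accepted. After step 3 it is an eigenvalue of
the pair within $\rho$ of $z$, and hence it is the $i$th one.
\end{proof}

With these lemmas in hand we can prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
There are at most $n$ stages and $n$ eigenvalues. So with probability at least $1-\kappa^{-1}$ the exception
in Lemma~\ref{lem:accept} never occurs. Assume this. Fix $i$, and follow the $i$th eigenpair $(z,x)$ of the
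current pair for as long as it has not been deflated.

Up to the end of a stage, all right transformations have acted on the first $k$ coordinates, and rows
$k+2,\ldots,n$ are the original ones. These rows determine $x_{>k}$ from $z$ up to a scalar, since $A-zB$ has
a nonzero subdiagonal. The vector $\xi_i(z)$ satisfies the same equations, and its last entry is nonzero.
Hence
\begin{equation}\label{eq:gamma}
x_{>k}=\gamma\,\xi_i(z)_{>k}
\end{equation}
for a scalar $\gamma$. Initially $\gamma=1$, and increasing $k$ does not change $\gamma$. We show by induction
that a stage which does not deflate $z$ multiplies $|\gamma|$ by at most $1+1/n$. Thus $|\gamma|\le3$
throughout.

Consider such a stage, and let $t=\norm{x_{>k}}$ at its start. By Lemma~\ref{lem:accept} we have $t>\eta$, and
so $\eta^2\le\tau t$. Let $x_W$ be the part of $x$ in the window, in the coordinates reached after step 2. The
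rows of the window in the eigenvector equation give $\norm{P(z)x_W}\preceq t+\eta^2\preceq t$. Each accepted
pole $\theta$ becomes an eigenvalue of the new pair with an index other than $i$, so
$|\theta-z|\ge1/(2\kappa)$. Since $r_\theta P(z)=(\theta-z)r_\theta P_B$, we obtain
\[
|r_\theta P_Bx_W|\preceq\tau t .
\]
Including the error of step 2, the residual of $(z,x)$ for the new pair is therefore $\preceq\tau t$. By
(\ref{eq:resid}), the new eigenpair $(z',x')$ satisfies $|z'-z|+\norm{x'-x}\preceq\tau t$, with both vectors
expressed in the same coordinates. It follows that
\[
\norm{x'_{>k}}\le t\,(1+\kappa^C\tau),\qquad
\norm{\xi_i(z')_{>k}}\ge\frac t{|\gamma|}\,(1-3\kappa^C\tau).
\]
By (\ref{eq:small}), the new value of $|\gamma|$ is at most $1+1/n$ times the old one, as claimed.

Now suppose that a stage has $\norm{(x_i)_{>k}}\le\eta$ and that the $i$th eigenvalue is not yet deflated. Then
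(\ref{eq:gamma}) and Lemma~\ref{lem:curve} give $\norm{x_{>k}}\preceq\eta$. We choose $C_1$ so large that this is
at most $\kappa^{-C_2}\tau$. By Lemma~\ref{lem:accept} the eigenvalue is deflated in this stage. This proves that
$k-d\le\omega_k(\eta)$.

It remains to count. Let $k_j$ and $g_j$ be the values of $k$ and $k-d$ after stage $j$, with $k_0=g_0=0$. Then
\[
k_j-k_{j-1}=g_{j-1}+1,\qquad g_j\le m_j=2g_{j-1}+1,
\]
and the final call has order at most $2g_j+1$ for the last $j$. This gives the bound on $\max_j m_j$. For
integers $0\le a\le g_j/2$ we have $k_j-a>k_{j-1}$ and
$\omega_{k_j-a}(\eta)\ge\omega_{k_j}(\eta)-a\ge g_j/2$. So the terms of $\Omega(\eta)$ with $k_{j-1}<k\le k_j$ add
up to at least $g_j^2/4$. Thus $\sum_jg_j^2\le4\Omega(\eta)$, and the remaining bounds follow.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In the convergence theory of \cite[\S5]{CaMaVaWa20}, the fate of $\eee_k$ depends only on the cores at position
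$k$. We use a quantitative form of this observation. Fix a product $Z$ of $M(\eps)$ cores as in the definition of
$M(\eps)$, and let $N_k$ be the number of its factors at position $k$.

\begin{lemma}\label{lem:rank}
For $1\le k<n$, the space of polynomials of degree less than $k$ has a subspace $\mathcal V_k$ of codimension at
most $2N_k$ such that
\begin{equation}\label{eq:rank}
\max_{j>k}|f(\lambda_j)|\preceq\eps\,\max_{i\le k}|f(\lambda_i)|\qquad(f\in\mathcal V_k).
\end{equation}
\end{lemma}

\begin{proof}
The codimension of $\eee_k\cap U\eee_k$ in $\eee_k$ is subadditive under products of unitary matrices $U$. It is
at most $1$ for a core at position $k$, and $0$ for all other cores. So the polynomials $f$ of degree less than $k$
with $f(D)e_1\in Z\eee_k$ form a space $\mathcal U$ of codimension at most $N_k$.

The space $Z\eee_k$ is invariant under $\tilde D$ for a nearby pair. It is therefore spanned by $\tilde x_i$,
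$i\in S$, for some $k$-set $S$. By (\ref{eq:poly}), (\ref{eq:near}), and (\ref{eq:leb}), each $f\in\mathcal U$
satisfies
\[
|f(\lambda_j)|\preceq\eps\,\max_{i\le k}|f(\lambda_i)|\qquad(j\notin S).
\]
Suppose that more than $N_k$ of the indices $i\le k$ lay outside $S$. Then $\mathcal U$ would contain a nonzero
combination of the corresponding $\ell_{k,i}$, and this combination would violate the inequality. So at most $N_k$
indices $j>k$ lie in $S$. Let $\mathcal V_k$ consist of the $f\in\mathcal U$ that vanish at these $\lambda_j$.
\end{proof}

By (\ref{eq:flat}), the polynomial $\ell_{k,k}=p_{k-1}/p_{k-1}(\lambda_k)$ violates (\ref{eq:rank}). Hence every
$N_k$ is positive, and $M(\eps)\ge n-1$.

\subsection*{Early deflation is nearly optimal}

We can now compare the algorithm of Section~\ref{sec:alg} with all others, on the same pair and at the same
tolerance.

\begin{theorem}\label{thm:opt}
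Let $(A,B)$ be $\kappa$-tame and let $\eps$ satisfy (\ref{eq:small}). The algorithm computes a Schur form with
backward error at most $\eps$. With probability at least $1-\kappa^{-1}$, the number of cores it uses and the sum
$\sum_jm_j^2$ of the squared orders of its auxiliary problems are both
\[
O(M(\eps)\log n).
\]
\end{theorem}

The bound on $\sum_jm_j^2$ shows that no work is hidden in the auxiliary routine. If that routine has cubic cost,
the whole computation takes $O(nM(\eps)\log n)$ flops.

\begin{proof}
Let $k\ge1$, $T\ge1$, and $k+2T\le K\le n$, and put $k'=\max\{k-T,0\}$. We first show that the set
\[
J=\{i:\ k'<i\le k,\ \norm{(x_i)_{>K}}>\eta\}
\]
has at most $2N_k$ elements.

If not, $\mathcal V_k$ contains a nonzero combination $f$ of the $\ell_{k,i}$ with $i\in J$. Scale it so that
$\max_{i\le k}|f(\lambda_i)|=f(\lambda_a)=1$. Then $a\in J$. The polynomial $f$ vanishes at the first $k'$ nodes, so
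$f=p_{k'}g$ with $\deg g<T$. By (\ref{eq:flat}), $p_{k'}$ has comparable size at all later nodes. Therefore
(\ref{eq:rank}) gives
\[
|g(\lambda_j)/g(\lambda_a)|\preceq\eps\qquad(j>k).
\]
Now consider $F=\ell_{k,a}\,g^2/g(\lambda_a)^2$, which has degree less than $K$. It equals $1$ at $\lambda_a$ and
vanishes at the other first $k$ nodes. At the remaining nodes $|F|\preceq\eps^2$. The vector $F(D)e_1/c_a\in\eee_K$
thus shows that $\norm{(x_a)_{>K}}\preceq\eps^2$. Since $\eta=\kappa^{-C_1-4}\eps$, this is at most $\eta$ when $C_0$
is large enough. That contradicts $a\in J$.

Define $b_0=2$ and $b_{l+1}=b_l+\lfloor b_l/2\rfloor$. Only $O(\log n)$ of the $b_l$ are less than $n$. For a given
$K$, apply the bound on $J$ with $k=K-b_l$ and $T=\lfloor b_l/2\rfloor$, for each $l$ with $b_l<K$. The ranges
$k'<i\le k$ cover all $i\le K-2$, so
\[
\omega_K(\eta)\le2+2\sum_{l:\ b_l<K}N_{K-b_l}.
\]
Summing over $K$ gives $\Omega(\eta)=O(n+M(\eps)\log n)$. The result follows from Theorem~\ref{thm:conv} and
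$M(\eps)\ge n-1$.
\end{proof}

\subsection*{A bound for every tame pair}

\begin{theorem}\label{thm:lower}
Let $(A,B)$ be $\kappa$-tame and let $\eps$ satisfy (\ref{eq:small}). Suppose that $H>0$ and that $h_i/h_j\le e^H$
for $n/4\le i,j\le3n/4$. Then
\[
M(\eps)\ge c\,n\,\min\Bigl\{n,\ \sqrt{n\log(1/\eps)/H}\Bigr\}.
\]
One can always take $H=C\log\kappa$, so $M(\eps)\ge c\,n^{3/2}$ in all cases.
\end{theorem}

For example, the cyclic shift matrix with $B=I$ is $n$-tame and has all $h_k=1$. It needs order $n^2$ cores.

\begin{proof}
By (\ref{eq:flat}) we have $h_k=\pi_k/\pi_{k-1}\asymp|\lambda_n-\lambda_k|\asymp1$, which justifies the choice
$H=C\log\kappa$.

Put $L=\log(1/\eps)$ and $q=\lfloor\min\{n/12,\sqrt{nL/(8H)}\}\rfloor$. If $q=0$, the claim follows from
$M(\eps)\ge n-1$. Otherwise let $\mathcal K$ be the set of integers in $[n/3,2n/3]$, so that $|\mathcal K|\ge n/4$.
Define
\[
v_k=\log|\Delta(\{k+1,\ldots,k+q\})|,
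\]
where $\Delta$ is the Vandermonde determinant, as before.

For $k\in\mathcal K$, consider the $q\times q$ matrix $G=(\ell_{k,i}(\lambda_j))$ with $k-q<i\le k<j\le k+q$. Each of
these $\ell_{k,i}$ is $p_{k-q}/p_{k-q}(\lambda_i)$ times a Lagrange polynomial for the $q$ nodes
$\lambda_{k-q+1},\ldots,\lambda_k$. The determinant of the values of the latter polynomials is a ratio of two
Vandermonde determinants. So (\ref{eq:flat}) gives
\[
\log|\det G|=v_k-v_{k-q}+O(q\log\kappa).
\]
On the other hand $\norm{G}\preceq1$, and by Lemma~\ref{lem:rank} at least $q-2N_k$ singular values of $G$ are
$\preceq\eps$. Hence
\begin{equation}\label{eq:step}
(q-2N_k)L\le v_{k-q}-v_k+Cq\log\kappa .
\end{equation}

Using (\ref{eq:flat}) again, we have
\[
v_k=\sum_{j=k}^{k+q-1}\log\Bigl|\frac{p_j(\lambda_{j+1})}{p_k(\lambda_{j+1})}\Bigr|
=\sum_{j=k}^{k+q-1}\log(h_{k+1}\cdots h_j)+O(q\log\kappa).
\]
So any two of the $v_k$ with $n/4\le k\le2n/3$ differ by at most $q^2H/2+Cq\log\kappa$. When we sum (\ref{eq:step})
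over $\mathcal K$, the $v_k$ telescope and leave $q$ such differences:
\[
L\sum_{k\in\mathcal K}(q-2N_k)\le q^3H/2+C|\mathcal K|q\log\kappa .
\]
By the choice of $q$ and by (\ref{eq:small}), each term on the right is at most $|\mathcal K|qL/4$. Therefore
$M(\eps)\ge\sum_{k\in\mathcal K}N_k\ge nq/16$.
\end{proof}

\section{Gaussian pencils}\label{sec:gauss}

Let $A_0$ and $B_0$ be independent $n\times n$ \emph{Gaussian matrices}, by which we mean matrices with independent
standard complex normal entries. Let $(A,B)=Q^*(A_0,B_0)Z$ be the Hessenberg-triangular form with $Ze_1=e_1$, as
produced by the reduction of \cite{MolSte73}. For these pairs the logarithmic factor in Theorem~\ref{thm:opt} is not
needed, and Theorem~\ref{thm:lower} is sharp.

\begin{theorem}\label{thm:gauss}
There are absolute constants $c$, $C$, $C_3$ with the following property. Let $e^{-n}\le\eps\le n^{-C}$ and
$\kappa=n^{C_3}$. With probability $1-O(1/n)$, the pair $(A,B)$ is $\kappa$-tame and
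\[
c\,n^{3/2}\sqrt{\log(1/\eps)}\ \le\ M(\eps)\ \le\ \text{(cores used by the algorithm)}\ \le\
C\,n^{3/2}\sqrt{\log(1/\eps)},
\]
and all auxiliary problems have order $O(\sqrt{n\log(1/\eps)})$.
\end{theorem}

We need three facts. First, if $G$ is an $N\times N$ Gaussian matrix and $Y$ is fixed, then
\begin{equation}\label{eq:smallball}
\Pr\bigl(\norm{(G+Y)^{-1}}\ge1/t\bigr)\le N^2t^2 .
\end{equation}
Indeed, the event forces some column of $G+Y$ to lie within $\sqrt N\,t$ of the span of the others, and for each
column this has probability at most $Nt^2$.

Second, let $\Gamma$ be an independent $N\times n'$ Gaussian matrix with $n'\ge N$, and let $R$ be independent of $G$
with $RR^*$ distributed as $\Gamma\Gamma^*$. Then the eigenvalues of $R^{-1}G$ have joint density proportional to
\[
\prod_{i<j}|z_i-z_j|^2\,\prod_j(1+|z_j|^2)^{-n'-1}
\]
\cite[Prop.~3.2]{FisFor11}. They form a determinantal process, whose intensity for $N=n'$ is
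$N\pi^{-1}(1+|z|^2)^{-2}$.

Third, put $\phi(z)=|z|^2/(1+|z|^2)$. By the extension of Kostlan's theorem to radial weights
\cite[Thm.~4.7.1]{HKPV09}, the values $\phi(z_j)$, taken as a set, are distributed as $N$ independent variables with
laws $\mathrm{Beta}(j,n'+1-j)$, $j=1,\ldots,N$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We may assume that $n$ is large. Each event used below holds with probability $1-O(1/n)$.

\smallskip\noindent\emph{Tameness.}
The norms of $A$, $B$, and $B^{-1}$ are bounded by powers of $n$, the last by (\ref{eq:smallball}). So the eigenvalues
lie in a disc $|z|<\rho_0$, where $\rho_0$ is a power of $n$. The two-point function of the eigenvalues is at most the
product of the intensities. Hence the expected number of pairs of eigenvalues within distance $t$ is at most $n^2t^2$.

For the eigenvectors we use the area argument of \cite{BaKuMuSr21}. Let $\alpha_i$ be the norm of the residue of
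$(A_0-zB_0)^{-1}$ at $\lambda_i$. As $t\to0$, the part of the disc where $\norm{(A_0-zB_0)^{-1}}\ge1/t$ has area
asymptotic to $\pi t^2\sum_{|\lambda_i|<\rho_0}\alpha_i^2$. By (\ref{eq:smallball}) and Fatou's lemma, this sum has
expectation at most $n^2\rho_0^2$. The $i$th row of $X^{-1}$ has norm at most $\alpha_i\norm{B}$, so $\norm{X^{-1}}$ is
bounded by a power of $n$.

Finally, the law of $B_0^{-1}A_0$ is invariant under unitary similarity. So the expected number of $i$ with
$|c_i|\le t$ is at most $n^2t^2$. This proves tameness with $\kappa=n^{C_3}$.

\smallskip\noindent\emph{The trailing pairs.}
Let $1\le k<n$ and $N=n-k$. We claim that the trailing pair of order $N$ is unitarily equivalent to a pair $(G,R)$ as
above, with $n'=n-1$. We also claim that $|a_{k+1,k}|^2$ and $|b_{k+1,k+1}|^2$ have gamma distributions with parameters
$n-k$ and $k$.

The reduced form is unique up to diagonal unitary factors, so we may compute it one column at a time. One left
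transformation clears the first column of $B_0$. A second, on rows $2,\ldots,n$, clears the first column of the other
matrix below the subdiagonal. Each depends only on the column it clears, so the trailing pair is again Gaussian. This
starts the induction.

Given $(G,R)$, make $R$ upper triangular by a right transformation. This leaves $G$ Gaussian and independent of $R$. The
squared modulus of the first diagonal entry of $R$ is $1/((RR^*)^{-1})_{11}$, which has the gamma distribution with
parameter $n'-N+1=k$. The trailing block $R'$ of $R$ gives $R'R'^*$ the Wishart law of order $N-1$ with the same $n'$. Now
clear the first column of $G$ below the subdiagonal by a transformation of rows $2,\ldots,N$. This transformation is
independent of $R$ and of the other columns of $G$, and the Wishart law is unitarily invariant. The claims follow.

\smallskip\noindent\emph{The lower bound.}
By concentration of gamma variables, all $h_k$ with $n/4\le k\le3n/4$ lie between two positive absolute constants.
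Theorem~\ref{thm:lower} with $H=O(1)$ gives the lower bound.

\smallskip\noindent\emph{The upper bound.}
Put $L=\log(1/\eta)$, so that $9\log n\le L\le2\log(1/\eps)$, and let $\beta=\sqrt{L/n}$ and $m=\lceil\beta n\rceil$. Let
$D_k$ be the trailing block of $D$ of order $N=n-k$. It is unitarily similar to $R^{-1}G$.

A $\mathrm{Beta}(j,n'+1-j)$ variable is the $j$th smallest of $n'$ independent uniform variables. By Hoeffding's
inequality, each of the beta variables belonging to $D$ and to the $D_k$ is within $\beta$ of $j/n$. So for every
$k>4\beta n$ the following statements hold.
\begin{itemize}
\item[(a)] The spectrum of $D_k$ lies in the disc $|z|<\rho$, where $\phi(\rho)=N/n+2\beta$. Here $\rho\le\sqrt n$.
\item[(b)] At least $k-4\beta n$ eigenvalues of $D$ satisfy $\phi(\lambda_i)\ge N/n+3\beta$. For these
$|\lambda_i|\ge e^{2\beta}\rho$, because $\log|z|^2=\log(\phi/(1-\phi))$ has derivative at least $4$ with respect to
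$\phi$.
\end{itemize}
We have $(R^{-1}G-z)^{-1}=(G-zR)^{-1}R$. By (\ref{eq:smallball}), the expected norm of this matrix is at most $2n^2$ for
each $z$. By Markov's inequality, its mean norm over the circle $|z|=\rho$ is at most $2n^4$, for all $k$ at once. Cauchy's
formula and (a) then give $\norm{D_k^m}\le2n^5\rho^m$.

Let $k+m\le n$. Since $D$ is Hessenberg, the last $n-k-m$ entries of $D^mx$ coincide with those of $D_k^mx_{>k}$. For an
eigenvalue as in (b) we conclude that
\[
\norm{(x_i)_{>k+m}}\le|\lambda_i|^{-m}\norm{D_k^m}\le2n^5e^{-2\beta m}\le2n^5e^{-2L}\le\eta .
\]
Thus $\omega_{k+m}(\eta)\le m+4\beta n$. The remaining indices $K\le m+4\beta n$ satisfy the same bound trivially. So
\begin{equation}\label{eq:gausslag}
\omega_K(\eta)\le5\sqrt{nL}+1\qquad(1\le K\le n),
\end{equation}
and Theorem~\ref{thm:conv} completes the proof.
\end{proof}

\subsection*{The optimistic scenario}

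The scenario of \cite[\S6]{CaMaVaWa20} asks for a rational function $r$ with $m\ll n$ zeros and $m$ poles such that
$r(D)\eee_k$ is nearly invariant. Passing the zeros down and the poles up through the pencil then nearly splits it at
position $k$. The lag tells us what degree is enough.

\begin{proposition}\label{prop:split}
Let $(A,B)$ be $\kappa$-tame, let $\eps$ satisfy (\ref{eq:small}), and suppose that $m=\omega_k(\eta)<\min\{k,n-k\}$. Then
there is a rational function $r$ with $m$ zeros and $m$ poles, none of them an eigenvalue, such that the largest angle
between $r(D)\eee_k$ and $\operatorname{span}\{x_1,\ldots,x_k\}$ is $\preceq\eta$.
\end{proposition}

\begin{proof}
Let $G=(\ell_{k,i}(\lambda_j))_{j>k,\,i\le k}$. By Lemma~\ref{lem:curve}, all but $m$ of its columns have norm
$\preceq\eta$, so $\sigma_{m+1}(G)\preceq\eta$. Choose an $m\times m$ submatrix whose determinant has maximal modulus, with
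rows $J$ and columns $I$. The entries of its Schur complement have modulus at most $(m+1)\sigma_{m+1}(G)$ \cite{GorTyr01}.
Since $G$ is a Cauchy matrix with scaled rows and columns, these entries are $g_{ji}\,r_0(\lambda_j)/r_0(\lambda_i)$, where
\[
r_0(z)=\prod_{j\in J}(z-\lambda_j)\Big/\prod_{i\in I}(z-\lambda_i).
\]
Obtain $r$ by moving the zeros and poles of $r_0$ very slightly off the spectrum. Then
$|g_{ji}\,r(\lambda_j)/r(\lambda_i)|\preceq\eta$ for all $i\le k<j$. By (\ref{eq:poly}), $r(D)\eee_k$ is spanned by the
vectors
\[
x_i+\sum_{j>k}\frac{c_j}{c_i}\,g_{ji}\,\frac{r(\lambda_j)}{r(\lambda_i)}\,x_j,\qquad i=1,\ldots,k,
\]
and the claim follows.
\end{proof}

By (\ref{eq:gausslag}), a Gaussian pencil can therefore, with high probability, be nearly split at any position away from
its ends by $O(\sqrt{n\log(1/\eps)})$ shifts in each direction. The proposition only asserts that such shifts exist.
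Theorem~\ref{thm:gauss} shows that the optimal total cost can be reached without finding them.

\section{Connections to earlier work}

\subsection*{Early deflation}
Aggressive early deflation is due to Braman, Byers, and Mathias \cite{BrByMa02}, who also gave matrices with a tiny
subdiagonal for which it makes sweeps unnecessary. It was carried over to the QZ algorithm in \cite{KagKre06} and to pole
swapping, at both ends of the pencil, in \cite{StCaMeVa21}. Kressner \cite{Kre08} identified it with the extraction of
converged Ritz vectors, as in the Krylov--Schur method \cite{Ste01}, and derived convergence bounds from this. The obstruction
that locked vectors can cause for later ones is discussed by Stathopoulos \cite{Sta05}.

Our algorithm belongs to this line of work. It differs from the usual procedure in the random first row, which keeps the
converged poles well conditioned, and in the correction of step 3. We know of no earlier proof that early deflation is nearly
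optimal, or that it lowers the exponent of the cost on Gaussian input.

\subsection*{Complexity}
Banks, Garza-Vargas, and Srivastava \cite{BaGaSr21} proved rapid global convergence of a shifted QR iteration for matrices with
bounded eigenvector condition number. Their bounds lead to a cubic cost, up to logarithmic factors. Colbrook \cite{Col26} obtains
a Schur form at such a cost with logarithmic precision. The algorithms of \cite{BaGaKuSr23} for matrices and \cite{DeDuSc23} for
pencils run in nearly matrix multiplication time.

These results apply to far more general input than ours, and such methods are candidates for the auxiliary routine. They are
worst-case upper bounds. They do not determine the work that an individual Hessenberg-triangular pencil requires. Our lower bounds
count cores, and they do not restrict algorithms based on fast matrix multiplication.

\subsection*{Krylov spaces and random pencils}
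Kuijlaars \cite{Kui00} used potential theory to describe which eigenvalues of a Hermitian matrix are found by a Krylov space of
dimension proportional to $n$. This was extended to rational Krylov spaces in \cite{BeGuVa10}. The estimate (\ref{eq:flat}) is a
finite analog of the equilibrium condition in that theory, with $\pi_k$ in the role of the equilibrium constant. The random sets in
Lemma~\ref{lem:order} come from volume sampling \cite{DeRaVeWa06}. The distribution of the entries of a reduced Gaussian pencil is
known, and it has been used to generate test problems \cite{AdKaKr14}.

\section{Conclusions}

We have studied the least number of core transformations needed to triangularize a tame Hessenberg-triangular pencil to high accuracy.
There are two main conclusions. 1)~A randomized form of early deflation, with no sweeps at all, is within a factor $O(\log n)$ of this
minimum on every such pencil, with high probability. This limits what any choice of shifts and poles can achieve. 2)~The minimum is at
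least of order $n^{3/2}$. For Gaussian pencils and $e^{-n}\le\eps\le n^{-C}$, both the minimum and the cost of the algorithm have order
$n^{3/2}\sqrt{\log(1/\eps)}$ with high probability.

We have not decided whether the factor $\log n$ is necessary, and we have not given a floating-point analysis. Our bounds also leave room
for poles to help in one place, namely when they are installed during the initial reduction.

\end{document}
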